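# How Wide Must a Varying Coefficient Network Be? An Exact Threshold for Smooth Dose Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The varying coefficient network (VCNet) models a dose response by a network whose weights are splines in the dose. Smoothness, however, is a property of the response, and the weights need not inherit it. We ask how much width this costs. Suppose the response is $s$ times continuously differentiable in the dose and, at every dose, equals a one-hidden-layer network with $m$ neurons, where $m,s\ge2$. For logistic and ReLU heads, we prove that a VCNet with $K$ prescribed knots attains the spline rate $K^{-s}$ if and only if it has at least $sm$ neurons. Raising the spline degree does not lower this threshold. We also prove that the approximation order of a head of width $M$ saturates, however smooth the response is. With enough input features, it saturates near $M/m$.

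## 1 Introduction

The average dose-response function (ADRF) of a continuous treatment is often estimated by fitting an outcome regression and averaging it over the covariates. Among neural models, DRNet (Schwab et al., 2020) uses a separate head on each block of doses. VCNet (Nie et al., 2021) uses one head $f_{\theta(t)}$ whose weights $\theta(t)$ are splines in the dose $t$. The idea is that a response which varies gradually should be described by weights which vary gradually.

In a linear varying coefficient model this step costs nothing, because the coefficients are linear functionals of the response. In a network it can fail. For smooth $\sigma$, the function
$$\sigma\big(u+\sqrt{t^2+h^2}\big)+\sigma\big(u-\sqrt{t^2+h^2}\big)$$
is smooth in $t$ uniformly in $h$, while its two biases develop a corner as $h\to0$. This leads to the following question. *If $m$ neurons fit the response exactly at every dose, how many does a VCNet need in order to use the smoothness of the response?*

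Our first contribution is the exact answer: $sm$ neurons for smoothness $s$. They suffice because $s$ frozen networks can be blended and replaced in relay. The main work is to show that not one of these neurons can be saved by moving the hidden weights while they are in use.

Our second contribution concerns narrower heads. Their approximation order is bounded by a constant multiple of the overparameterization ratio $M/m$, whatever the smoothness and the spline degree. All lower bounds concern the model class, so they hold for every sample size and training method.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for all large $K$, and $a\asymp b$ if also $b\lesssim a$. Constants $C,c>0$ may depend on the fixed quantities $m,M,s,p,d,B,\beta$ defined below. They never depend on $K$, the knots or the response. We write $\mathbf e$ for the first coordinate vector and $\mathrm i$ for the imaginary unit.

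## 2 Problem Statement and Background

Let $t\in[0,1]$ be the dose and $z\in[-1,1]^d$, $d\ge1$, a fixed feature vector. Put $\mu_t(z)=\mathbb E(Y\mid T=t,Z=z)$. Under overlap and unconfoundedness given $Z$, the ADRF is $\mathbb E\mu_t(Z)$.

Write $z=(u,y)$ with $u$ scalar, and $\bar y=(1,y)\in\mathbb R^d$. A network of width $M$ is
$$f(z)=\sum_{j=1}^M a_j\,\sigma(w_ju-v_j\cdot\bar y),$$
with outer weights $a_j$ and hidden weights $(w_j,v_j)$. Errors are measured by $\|f\|=\sup_{\Lambda\in\mathcal L}|\Lambda f|$ for a family $\mathcal L$ of linear functionals. Every result holds in both of the following settings.

- **(L)** $\sigma$ is logistic, and $\mathcal L$ consists of point evaluations, so that $\|\cdot\|$ is the sup norm. Hidden weights lie in $[-B,B]$ for an arbitrary fixed $B\ge1$.
- **(R)** $\sigma$ is the ReLU, and $\mathcal L$ consists of the maps $f\mapsto\int fg$ with $g\in C_c^\infty((-1,1)^d)$ and $\|g\|_{C^\beta}\le1$. Here $\beta\ge3s+2$ is a fixed integer. Weights are unrestricted.

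**Assumption 1.** Let $m,s\ge2$.

(a) Each $\mu_t$ is a network of width $m$ with all weights in $[-1,1]$.

(b) For each $\Lambda\in\mathcal L$, the function $t\mapsto\Lambda\mu_t$ is $C^s$, with derivatives of orders $0,\dots,s$ bounded by one.

**Remark 1.** The sup norm in (L) is the norm in which the outcome error enters the rate of Nie et al. (2021, Theorem 2). Pointwise smoothness is unsuitable for ReLU heads, since it excludes even the moving kink $(u-t)_+$. Setting (R) uses population averages instead. As $g=(2+g)-2$, an error of size $\delta$ in this norm forces a plug-in ADRF error of at least $c\delta$ in some population whose feature density is smooth and bounded below.

Fix any degree $p\ge s-1$. For a set $\Delta$ of knots, let $\mathcal V(M,\Delta)$ be the set of families $(f_t)$ of width-$M$ networks whose weights are $C^{p-1}$ splines of degree $p$ with knots $\Delta$. We study
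$$E_K(M)=\inf_{|\Delta|\le K}\ \sup_{\mu}\ \inf_{f\in\mathcal V(M,\Delta)}\ \sup_{t\in[0,1]}\|\mu_t-f_t\|,$$
where $\mu$ ranges over all responses satisfying Assumption 1. Thus the knots may be placed anywhere but, as in VCNet, they are placed before fitting.

## 3 Relay Networks: Trading Width for Order

Interpolating $\mu_t$ at $r$ nearby doses gives a network of width $rm$ with constant hidden weights. The interpolation doses must change as $t$ moves, and spline weights cannot jump. We therefore reload a block of neurons only while its outer weights are zero.

**Theorem 1.** *Let $2\le r\le s$. If $M\ge rm$, then $E_K(M)\lesssim K^{-r}$. If $M\ge(r+1)m$, this bound is attained with equally spaced knots.*

The construction treats each block as a black box. It applies equally to other activations and to deeper heads run in parallel.

## 4 Lower Bounds from Colliding Neurons

### 4.1 The Exact Threshold

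A relay network never moves an active neuron, so it appears to waste most of the freedom that VCNet offers. The next theorem shows that its width is optimal.

**Theorem 2.** *If $M\ge sm$, then $E_K(M)\asymp K^{-s}$. If $M<sm$, then*
$$E_K(M)\gtrsim K^{-s+1/(3s+2)}.$$

The case $m=s=2$ shows the mechanism. Let $\tau$ be a rescaled dose. Place two biases, after rescaling, at the roots $x_1,x_2$ of $x^2-\tau x-1$, with outer weights $b_i=1/(x_i(1+x_i^2))$. The moments $\sum_ib_ix_i^k$ for $k=0,\dots,4$ are
$$-\tau,\quad 1,\quad 0,\quad 1,\quad \tau.$$
All five are affine in $\tau$. If the two neurons are close together, the response therefore has a small second derivative, although its weights turn quickly.

Three fitted neurons can match these five moments only by occupying the roots, since Vandermonde matrices are invertible. But between knots their locations are rational functions of $\tau$, and the roots are not. Lemma 2 extends this example to every $s$, and Lemma 4 makes the obstruction quantitative.

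### 4.2 Saturation Below the Threshold

**Theorem 3.** *Let $2\le n\le\min(m,d+1)$ and $k=\lfloor M/\lfloor m/n\rfloor\rfloor$. Then*
$$E_K(M)\gtrsim K^{-\lceil k/(n-1)\rceil-1}.$$

The exponent involves neither $s$ nor $p$. Taking $n=2$ shows that the order is at most $3M/m+1$ in every dimension. If $d\ge m-1$ and $M\ge2m$, taking $n=m$ and using Theorems 1 and 2 gives
$$K^{-\min\{s,\ \lceil M/(m-1)\rceil+1\}}\ \lesssim\ E_K(M)\ \lesssim\ K^{-\min\{s,\ \lfloor M/m\rfloor\}}.$$

**Remark 2 (Other heads).** The lower bounds use only that the hidden weights are polynomials of degree at most $p$ between knots. They allow jumps at the knots, arbitrary outer weights and an arbitrary output bias. In particular, they cover one-hidden-layer DRNet heads.

**Remark 3 (Integrated error).** The lower bounds hold on a set of doses of measure $\gtrsim1/K$. They therefore hold in $L^2(dt)$ after multiplication by $K^{-1/2}$. For $d\ge m-1$, the rate $K^{-s}$ in $L^2(dt)$ thus requires $M>(s-2)(m-1)$.

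The hard responses above depend on $K$. Appendix A.2 shows that a single response also suffers the loss of order.

## 5 Related Work

**Varying Coefficients and Hypernetworks.** Spline approximation for linear varying coefficient models is classical (Hastie and Tibshirani, 1993; Huang et al., 2004). Nie et al. (2021) take the error of the outcome network as an input to their theory. Galanti and Wolf (2020) compare the sizes of hypernetworks and embedding models, and Zhang (2026) gives rates for networks whose weights are affine in a latent vector. We know of no earlier result on the width that spline weights need to reach a given order.

**Inverse Stability.** Nearby networks need not have nearby weights (Petersen et al., 2021). Berner et al. (2019) classify this failure for shallow ReLU networks and prove $1/2$-Hölder inverse stability on a restricted parameter set. These results compare two networks of one architecture, whereas we follow a curve and allow extra width. Reloading neurons while they are switched off is a known device in mode connectivity (Kuditipudi et al., 2019).

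**Roots, Moments and Prony Systems.** Real roots of polynomials with smooth coefficients can be chosen Lipschitz, but not smooth in general (Bronshtein, 1979; Alekseevsky et al., 1998; see Parusiński and Rainer, 2023). Our opening example is the avoided crossing familiar from that theory, which concerns exact lifts with a fixed number of roots.

Divided differences are a standard tool for colliding nodes (Batenkov and Yomdin, 2013). With $s=1$, the family in Lemma 2 would be a Prony curve, along which the low moments are constant (Akinshin et al., 2017). Comparing atomic measures through interpolating polynomials is also standard (Wu and Yang, 2020). Lemma 4 follows the pattern of Liouville's inequality. Its algebraic counterpart is the fact that the Waring rank of a form depends on the field (Reznick, 2013).

## 6 Conclusion

A VCNet pays for each order of smoothness with one copy of the network that fits a single dose. With the best prescribed knots the threshold is exactly $sm$, and with equally spaced simple knots it lies between $sm$ and $(s+1)m$. The lower bounds are asymptotic in $K$ and assume fixed features, prescribed knots and one hidden layer. Learned features, learned knots, deeper heads and the exact threshold for integrated error remain open.

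## A Appendix

### A.1 Technical Proofs

#### A.1.1 Notations and Definitions

**Neurons.** Let $\phi(v)$ be the function $z\mapsto\sigma(u-v\cdot\bar y)$. The map $v\mapsto\Lambda\phi(v)$ is smooth, and its derivatives up to order $3s+2$ are bounded on $[-1,1]^d$ uniformly in $\Lambda\in\mathcal L$. This is immediate in (L). In (R) it follows from
$$\Lambda\phi(v)=\int\sigma(u)\,g(u+v\cdot\bar y,y)\,du\,dy.$$

A *location* of a neuron with $w\ne0$ is the vector $\xi=v/w$ in (R). In (L) it is any of the finitely many vectors
$$\xi=(v+\mathrm i\pi k\,\mathbf e)/w-\mathrm i\pi\mathbf e,\qquad k\text{ odd},\ |k|\le2B.$$
Put $\kappa_\nu=\nu/(2m)$ for $1\le\nu\le m$, and $\eta=\min\{1/(8m),1/B\}$, reading $B=1$ in (R).

**Roots.** For $2\le n\le m$, let $c_k=k-1$ and
$$R(x)=x-\sum_{k=1}^{n-1}\frac1{x-c_k},\qquad Q(x)=\prod_{k=1}^{n-1}(x-c_k),\qquad P_\tau=Q\cdot(R-\tau)=P_0-\tau Q.$$
The polynomial $P_\tau$ is monic of degree $n$. We have $R'>0$, and $R$ maps each of the $n$ intervals cut out by the $c_k$ onto $\mathbb R$. So the roots $x_1(\tau)<\dots<x_n(\tau)$ of $P_\tau$ are real, simple and analytic on $\mathbb R$. The equation $R(x_i)=\tau$ gives
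$$|x_i(\tau)-c_k|^{-1}\lesssim1+|\tau|.\tag{1}$$

**Clusters.** We use two configurations $X_1(\tau),\dots,X_n(\tau)\in\mathbb R^\ell$, viewed in the first $\ell$ coordinates of $\mathbb R^d$:

- the *line cluster* $X_i=x_i$, with $\ell=1$;
- the *simplex cluster* $X_i=\big(1/(x_i-c_k)\big)_{k=1}^{n-1}$, with $\ell=n-1\le d$.

#### A.1.2 Useful Lemmas

**Lemma 1.** *Both clusters have the following properties.*

*(a) The constant $1$ and the $\ell$ coordinates of $X_1$ are linearly independent over $\mathbb C(\tau)$.*

*(b) Some polynomial of degree $(n-1)/\ell$, with coefficients continuous in $\tau$, equals $1$ at $X_1$ and $0$ at $X_2,\dots,X_n$.*

The next lemma produces smooth responses from rapidly moving neurons.

**Lemma 2.** *Let $b_i(\tau)=1/\big(Q(x_i)^sP_\tau'(x_i)\big)$ and $N=n(s+1)-1$. Then $b_i$ is analytic, never zero, and $|b_i|\lesssim(1+|\tau|)^{s-1}$. For every smooth $G:\mathbb R\to\mathbb R$,*
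$$\Big|\frac{d^s}{d\tau^s}\sum_{i=1}^nb_i(\tau)G(x_i(\tau))\Big|\le\frac{s!}{N!}\sup|G^{(N)}|.$$

The next one says that the norm of a network controls the local moments of its neurons.

**Lemma 3.** *Fix $W,D\ge1$. There are $\eta_0\in(0,\eta]$ and $C$ with the following property. For every network $f$ of width $W$ and every $|\kappa|\le1/2$, there is a set $J$ of its neurons, with locations $\xi_j$ and numbers $\tilde a_j$, such that:*

*(a) every neuron with $w_j=1$ and $|v_j-\kappa\mathbf e|\le\eta_0$ is in $J$, with $\xi_j=v_j$ and $\tilde a_j=a_j$;*

*(b) every $j\in J$ has $w_j\neq0$ and $|v_{j1}/w_j-\kappa|\le\eta$;*

*(c) $\big|\sum_{j\in J}\tilde a_j\xi_j^\alpha\big|\le C\|f\|$ for every multi-index with $|\alpha|\le D$.*

The last one gives all three lower bounds.

**Lemma 4.** *There are $\rho_0\in(0,1]$ and $c>0$ with the following property. Take clusters indexed by $\nu$, with sizes $n_\nu$ and dimensions $\ell_\nu$, where $\sum n_\nu\le m$. Suppose that, for $t=t_0+h\tau$ and $|\tau|\le1$,*
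$$\mu_t=\sum_\nu\sum_{i=1}^{n_\nu}a_{\nu i}(\tau)\,\phi\big(\kappa_\nu\mathbf e+\rho_\nu X_{\nu i}(\tau)\big),\qquad 0<\rho_\nu\le\rho_0,\quad|a_{\nu1}|\ge A.$$
*Let $f_t$ have width $M$ and hidden weights that are polynomials of degree at most $p$ on this interval. Then for every $\tau$ in a subset of $[-1,1]$ of measure at least one, there are integers $M_\nu\ge0$ with $\sum M_\nu\le M$ and*
$$\|\mu_t-f_t\|\ge cA\,\rho_\nu^{\lceil M_\nu/\ell_\nu\rceil+(n_\nu-1)/\ell_\nu}\quad\text{for every }\nu.$$

#### A.1.3 Proof of Theorem 1

*Smoothing a breakpoint.* Consider a piecewise polynomial of degree at most $p$ with values in a normed space. At a breakpoint $b$, let $S$ be the right polynomial minus the left one. The functions $(t-b-i\epsilon/p)^p$, $0\le i\le p$, form a basis of the polynomials of degree at most $p$. Write $S=\sum_i\alpha_i(t-b-i\epsilon/p)^p$, and replace the term $S(t)\mathbf 1\{t\ge b\}$ by $\sum_i\alpha_i(t-b-i\epsilon/p)_+^p$.

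This turns the breakpoint into $p+1$ simple knots and changes the function only on $[b,b+\epsilon]$. By scaling, the change is at most $C_p\max_{[b,b+\epsilon]}\|S\|$. The operation is linear, so it acts separately on the scalar coefficient of each fixed network. It turns a scalar step into an integrated B-spline, which is monotone.

*Width $rm$.* Let $L=\lfloor K/(3p+3)\rfloor+1$, $H=1/L$, $t_j=jH$ and $\epsilon=H^r/10$. On $[t_j,t_{j+1}]$, interpolate $\mu_t$ at $r$ equally spaced doses, including both endpoints. The Lagrange remainder for each $\Lambda\mu_t$ bounds the error by $H^r$.

For $0<j<L$, replace the interpolant on $[t_j-2\epsilon,t_j+2\epsilon]$ by the constant $\mu_{t_j}$. This constant has error at most $3\epsilon$ when $|t-t_j|\le3\epsilon$. Now smooth the breakpoints $t_j\pm2\epsilon$. On each transition interval both adjacent polynomials are within $H^r$ of $\mu_t$, so the error stays $O(H^r)$.

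The result is a spline combination of the networks $\mu_{t'}$ at the interpolation doses $t'$. On $[t_j+\epsilon,t_{j+1}]$ only the $r$ networks of that cell have nonzero coefficients, and the same holds on $[0,t_1]$. Store them in $r$ blocks of $m$ neurons, absorbing the coefficients into the outer weights.

On $[t_j,t_j+\epsilon]$, $0<j<L$, only $\mu_{t_j}$ is active. There, move the hidden weights of the other $r-1$ blocks to their next values by smoothed steps. They stay in $[-1,1]$, and the output is unaffected. This uses $3(p+1)(L-1)\le K$ knots, none depending on $\mu$.

*Equally spaced knots.* Let $\epsilon=p/(K+1)$, $H=2\epsilon$ and $t_j=jH$. On $[t_j,t_{j+1}]$, interpolate at $t_j,\dots,t_{j+r-1}$, and continue the last available interpolant up to $t=1$. Smooth the breakpoints $t_j$. The error is $O(H^r)$, and all knots lie on the equally spaced grid.

On $[t_j,t_j+\epsilon]$ at most $r+1$ networks are active. On $[t_j+\epsilon,t_{j+1}]$ the block holding $\mu_{t_{j-1}}$ is idle, and we reload it with $\mu_{t_{j+r}}$ if that network is needed. Hence $r+1$ blocks suffice. ∎

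#### A.1.4 Proof of Theorem 2

The upper bound is Theorem 1 with $r=s$. For the lower bounds, fix the knots and let $t_0$ be the midpoint of a longest cell. Put $h=1/(4K+4)$ and $\tau=(t-t_0)/h$. There is no knot with $|\tau|\le1$, and $|\tau|\le1/h$ on $[0,1]$.

Write $m=\sum n_\nu$ with each $n_\nu\in\{2,3\}$, so that $N_\nu=n_\nu(s+1)-1\le3s+2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Choose $A>0$ and $0<\rho_\nu\le1$ with
$$A\le h^{s-1},\qquad A\rho_\nu^{N_\nu}\le h^s.\tag{2}$$
Using line clusters and the weights of Lemma 2, define
$$\mu_t=c_*A\sum_\nu\sum_i b_{\nu i}(\tau)\,\chi(\rho_\nu x_{\nu i})\,\phi\big((\kappa_\nu+\rho_\nu x_{\nu i})\mathbf e\big).$$

We check Assumption 1 for a small constant $c_*>0$. Every neuron with nonzero outer weight has hidden weights in $[-1,1]$. The outer weights are $\lesssim c_*h^{s-1}(1+1/h)^{s-1}\lesssim c_*$. This gives (a).

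For (b), fix $\Lambda$ and $\nu$, and put $G(x)=\chi(\rho_\nu x)\Lambda\phi((\kappa_\nu+\rho_\nu x)\mathbf e)$. Then $|G^{(k)}|\lesssim\rho_\nu^k$ on $\mathbb R$ for $k\le N_\nu$. Lemma 2 and (2) give
$$|\partial_t^s\Lambda\mu_t|\lesssim c_*\sum_\nu Ah^{-s}\rho_\nu^{N_\nu}\lesssim c_*.$$
At $t=t_0$, the derivative of order $k<s$ is $\lesssim c_*Ah^{-k}\le c_*$. Taylor's theorem extends these bounds to $[0,1]$, which gives (b).

Decrease $\rho_0$ if necessary, so that every cutoff equals one for $|\tau|\le1$ and $\rho_\nu\le\rho_0$. On this interval $|b_{\nu1}|\ge c$, so Lemma 4 applies with an amplitude of order $A$.

First take $A=h^s$ and $\rho_\nu=\rho_0$. This gives $E_K(M)\gtrsim h^s$ for every $M$.

Now let $M<sm$. Take $A=h^{s-1}$ and $\rho_\nu=h^{1/N_\nu}$, which is at most $\rho_0$ for large $K$. Since $\sum M_\nu<\sum sn_\nu$, some cluster has $M_\nu\le sn_\nu-1$. Its exponent in Lemma 4 is $M_\nu+n_\nu-1\le N_\nu-1$. The error is therefore at least a constant times
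$$h^{s-1}\rho_\nu^{N_\nu-1}=h^{s-1/N_\nu}\ge h^{s-1/(3s+2)}.\qquad∎$$

#### A.1.5 Proof of Theorem 3

Take $t_0,h,\tau$ as above. Using $\lfloor m/n\rfloor$ simplex clusters of size $n$, define
$$\mu_t=c_*\sum_\nu\sum_{i=1}^n\phi(\kappa_\nu\mathbf e+V_i(t)),\qquad V_i(t)=\lambda hX_i(\tau).$$
By (1), a small constant $\lambda$ ensures $|V_i|\le1/2$ on $[0,1]$. This gives Assumption 1(a). For (b) we need two facts.

First, $\sum_iX_i(\tau)^\alpha$ is a polynomial in $\tau$ of degree at most $|\alpha|$. Indeed, it is a symmetric polynomial in the roots divided by powers of the products $\prod_i(x_i-c_k)=\pm P_0(c_k)$, which are nonzero constants. So it is a polynomial in $\tau$, and (1) bounds its degree. Consequently $\sum_iV_i^\alpha$ is a polynomial in $t-t_0$ with bounded coefficients.

Second, all poles of $R$ on the Riemann sphere are simple, so its inverse branches are single-valued near $\tau=\infty$. On either end of the real line, $X_i$ thus agrees with a function meromorphic at infinity. By (1), its pole there is at most simple. Hence $|X_i^{(k)}|\lesssim(1+|\tau|)^{1-k}$, that is,
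$$|V_i^{(k)}(t)|\lesssim\delta^{1-k}\quad(0\le k\le s),\qquad\delta=h+|t-t_0|\le2.$$

Now split $x\mapsto\Lambda\phi(\kappa_\nu\mathbf e+x)$ into its Taylor polynomial of degree $s-1$ at zero and a remainder $U$. By the first fact, the polynomial part has bounded $t$-derivatives after summation over $i$.

The remainder satisfies $|\partial^\alpha U(x)|\lesssim|x|^{s-|\alpha|}$ for $|\alpha|\le s$. By the second fact, each chain-rule term in $\partial_t^kU(V_i)$, $k\le s$, is $\lesssim\delta^{s-|\alpha|}\delta^{|\alpha|-k}\lesssim1$. So (b) holds for small $c_*$.

Apply Lemma 4 with $A=c_*$, $\rho_\nu=\lambda h$ and $\ell_\nu=n-1$. Some cluster has $M_\nu\le\lfloor M/\lfloor m/n\rfloor\rfloor$, which proves the claim. ∎

#### A.1.6 Proof of Lemma 1

The polynomial $P_0-\tau Q$ has degree one in $\tau$, and $P_0,Q$ are coprime. It is therefore irreducible in $\mathbb C[\tau,x]$ and, by Gauss's lemma, over $\mathbb C(\tau)$. So $1,x_1,\dots,x_1^{n-1}$ are linearly independent over $\mathbb C(\tau)$. This proves (a) for the line cluster, where (b) is Lagrange interpolation.

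The polynomials $Q$ and $Q/(x-c_k)$, $1\le k<n$, form a basis of the polynomials of degree below $n$. Dividing by $Q(x_1)$ proves (a) for the simplex cluster. Evaluating this basis at the distinct points $x_i$ shows that the matrix with rows $(1,X_i)$ is invertible. This gives the affine function in (b). ∎

#### A.1.7 Proof of Lemma 2

We have $b_i=1/(Q^{s+1}R')(x_i)$, which is analytic and nonzero. Let $\delta=\min\{1,\min_k|x_i-c_k|\}$. Then $|Q(x_i)|\gtrsim\delta$ and $R'(x_i)\ge\delta^{-2}$. So $|b_i|\lesssim\delta^{1-s}$, and (1) gives the growth bound.

Let $F=\sum_ib_iG(x_i)$, and first let $G$ be a polynomial. Integrate over small circles around the roots, which exclude the zeros of $Q$ and are held fixed as $\tau$ varies locally. Then
$$F(\tau)=\frac1{2\pi\mathrm i}\oint\frac{G(x)\,dx}{Q(x)^s\,(P_0(x)-\tau Q(x))}.$$
Each derivative in $\tau$ produces one factor $Q$. After $s$ derivatives the factor $Q^{-s}$ cancels:
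$$F^{(s)}(\tau)=\frac{s!}{2\pi\mathrm i}\oint\frac{G(x)\,dx}{P_\tau(x)^{s+1}}.$$
This is $s!$ times the divided difference of $G$ at the roots, each repeated $s+1$ times.

At a given $\tau$, both $F^{(s)}$ and this divided difference depend only on the derivatives of $G$ up to order $s$ at the roots. By Hermite interpolation, the identity extends to all smooth $G$. A divided difference at $N+1$ real nodes equals $G^{(N)}(x)/N!$ for some real $x$. ∎

#### A.1.8 Proof of Lemma 3

In both settings we bound the coefficients of the polynomials
$$S_k(y)=\sum_{j\in J}\tilde a_j(\xi_j\cdot\bar y)^k,\qquad k\le D.$$
These coefficients are the sums in (c) with $|\alpha|=k$, times multinomial coefficients. When $d=1$ there is no $y$, and the steps involving it are omitted.

*Setting (R).* For $w_j\ne0$, put $d_j=|\xi_j-\kappa\mathbf e|$. An affine function with unit coefficient vector has modulus below $\epsilon$ on a subset of $[-1/2,1/2]^{d-1}$ of measure $O(\epsilon)$. A union bound and the Lipschitz property give $c\in(0,1)$ and a cube $I\subset[-3/4,3/4]^{d-1}$ of side $c$ such that
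$$c\,d_j\le|\xi_j\cdot\bar y-\kappa|\le d_j/c\qquad\text{for all such }j\text{ and all }y\in I.$$

Let $\delta_k=\eta(c^2/2)^k$ for $0\le k\le W$. The $W+1$ intervals $(c\delta_k,2\delta_k/c)$ are disjoint, so one of them contains no $d_j$. Call its scale $\delta$, and set
$$J=\{j:w_j\ne0,\ d_j\le c\delta\},\qquad\tilde a_j=a_j|w_j|,\qquad\eta_0=c\delta_W.$$
Then (a) and (b) hold. On $I$, the kink $\xi_j\cdot\bar y$ is within $\delta$ of $\kappa$ if $j\in J$, and at distance at least $2\delta$ otherwise.

Let $\chi_0\in C_c^\infty(-2,2)$ equal one on $[-1,1]$. Two integrations by parts give
$$\int f(u,y)\,\partial_u^2\Big[u^k\chi_0\Big(\frac{u-\kappa}\delta\Big)\Big]du=S_k(y),\qquad y\in I.$$
Neurons with $w_j=0$ contribute nothing. Integrate against smooth functions supported in $I$ that are dual to the monomials of degree at most $D$. The resulting test functions have bounded $C^\beta$ norm, because $\delta$ and the side of $I$ are bounded below. This proves (c).

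*Setting (L).* For fixed $y$, write $f=E/\Pi$, where
$$\Pi(u)=\prod_j\big(1+\exp(-w_ju+v_j\cdot\bar y)\big).$$
The numerator $E$ is a linear combination of at most $2^W$ exponentials in $u$, with real exponents bounded by $WB$. It thus solves a monic linear differential equation of order $2^W$ with bounded constant coefficients. A nonzero solution of such an equation cannot vanish on $[-1,1]$. Compactness of the set of coefficients and unit initial data gives
$$\sup_{u\in\mathbb C,\,|u|\le5}|E(u)|\le C\sup_{[-1,1]}|E|\le C'\|f\|.\tag{3}$$

A neuron with $w_j\ne0$ has poles at $u=(v_j\cdot\bar y+\mathrm i\pi k)/w_j$, $k$ odd, each with residue $a_j/w_j$. They are at least $2\pi/B$ apart. So at $y=0$, each neuron has at most one pole within $2\eta$ of $\kappa+\mathrm i\pi$. Hence some circle $\Gamma$ with this center and with radius in $[\eta/2,\eta]$ stays at distance at least $\eta/(8W)$ from all poles. It lies in $|u|\le5$.

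Each factor of $\Pi$ is bounded away from zero on $\Gamma$ at $y=0$. If $|w_j|\le\pi/10$, its exponential has nonnegative real part. Otherwise its exponent lies in a bounded set, at a distance bounded below from the odd multiples of $\mathrm i\pi$. The factors are uniformly Lipschitz in $y$, so $|\Pi|\ge c$ on $\Gamma$ for all $|y|\le c'$. In particular, no pole crosses $\Gamma$ for these $y$.

Let $J$ be the set of neurons with a pole inside $\Gamma$. That pole is $\xi_j\cdot\bar y+\mathrm i\pi$ for a location $\xi_j$, since its odd index has modulus at most $5B/\pi<2B$. With $\tilde a_j=a_j/w_j$ and $\eta_0=\eta/4$, (a) and (b) hold. The residue theorem and (3) give
$$|S_k(y)|=\Big|\frac1{2\pi\mathrm i}\oint_\Gamma(u-\mathrm i\pi)^kf(u,y)\,du\Big|\le C\|f\|,\qquad|y|\le c'.$$
Equivalence of norms on polynomials of degree at most $D$ proves (c). ∎

#### A.1.9 Proof of Lemma 4

Take $\eta_0$ from Lemma 3 with $W=D=M+m$. Choose $\rho_0$ so that $\rho_0|X_{\nu i}|\le\eta_0$ on $[-1,1]$ for every possible cluster.

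*Step 1: hyperplanes through the fitted neurons.* Fix a cluster and drop its index. Let $\omega(\xi)$ be the first $\ell$ coordinates of $(\xi-\kappa\mathbf e)/\rho$. The fitted neurons with $w_j\not\equiv0$ have a bounded number of location curves $\xi(\tau)$. For each of them, $w_j(\tau)\,\omega(\xi(\tau))$ is a polynomial of degree at most $p$.

For every set of at most $\ell$ such curves, we seek an affine function
$$\Phi_\tau(X)=\Phi^0(\tau)+\sum_{k=1}^\ell\Phi^k(\tau)X^k,\qquad\Phi^k\in\mathbb C[\tau],\quad\deg\Phi^k\le\ell p,$$
that vanishes identically along their images under $\omega$. Here $X^k$ is the $k$th coordinate of $X$. After clearing denominators, there are at most $\ell(\ell p+p+1)$ homogeneous linear equations in $(\ell+1)(\ell p+1)$ unknowns. The second number is larger by one, so a solution with unit coefficient norm exists. Fix one for each set.

*Step 2: the hyperplanes miss $X_1$.* By Lemma 1(a), $\tau\mapsto\Phi_\tau(X_1(\tau))$ is a nonzero analytic function for every unit coefficient vector. Hence, for each $\epsilon>0$, there is $c>0$ such that every such vector satisfies
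$$\big|\{\tau\in[-1,1]:|\Phi_\tau(X_1(\tau))|<c\}\big|\le\epsilon.$$
Otherwise, a convergent sequence of unit vectors would give a nonzero analytic function that vanishes on a set of positive measure. The constant $c$ does not depend on $\rho$, $h$ or the fitted weights.

Step 1 produced a bounded number of hyperplanes over all clusters. So on a set of measure at least one, each has modulus at least $c$ at the point $X_1$ of its cluster. Fix $\tau$ in this set.

*Step 3: a test polynomial.* Apply Lemma 3 to $\mu_t-f_t$ at each $\kappa_\nu$. The resulting sets $J_\nu$ are disjoint by (b), since the centers are at least $4\eta$ apart. By (a), $J_\nu$ contains the neurons of cluster $\nu$, and therefore none from another cluster. Let $M_\nu$ be the number of fitted neurons in $J_\nu$. Then $\sum M_\nu\le M$. An output bias would be one more neuron with $w=0$, which by (b) lies in no $J_\nu$.

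Split these $M_\nu$ neurons into $\lceil M_\nu/\ell_\nu\rceil$ groups of size at most $\ell_\nu$. Multiply the corresponding affine functions by the polynomial of Lemma 1(b). The product $\tilde q$ has bounded coefficients and degree at most
$$D_\nu=\lceil M_\nu/\ell_\nu\rceil+(n_\nu-1)/\ell_\nu\le D.$$
It vanishes at $\omega(\xi_j)$ for every $j\in J_\nu$ except the first neuron of the cluster, where $|\tilde q|\ge c$.

The polynomial $q(\xi)=\rho_\nu^{D_\nu}\tilde q(\omega(\xi))$ also has bounded coefficients. Lemma 3(c) gives
$$C\|\mu_t-f_t\|\ge\Big|\sum_{j\in J_\nu}\tilde a_jq(\xi_j)\Big|\ge cA\rho_\nu^{D_\nu}.\qquad∎$$

### A.2 Additional Results

**Corollary 1.** *Let $K^{-\gamma_0}$ be any of the lower bounds in Theorems 2 and 3, and let $\gamma>\gamma_0$. For every sequence of knot sets with $|\Delta_K|\le K$, some single response satisfying Assumption 1 has*
$$\limsup_{K\to\infty}\ K^\gamma\inf_{f\in\mathcal V(M,\Delta_K)}\sup_t\|\mu_t-f_t\|=\infty.$$

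*Proof.* Take disjoint intervals $I_j\subset[0,1]$, $j\ge1$, of positive length. Let $\chi_j$ be smooth, supported in $I_j$ and equal to a constant $\epsilon_j>0$ on its middle half, with $C^s$ norm at most $2^{-j-s}$.

Given $K_j$, run the relevant construction inside a knot-free subinterval of that middle half, with $h_j=|I_j|/(8K_j+8)$. Call the resulting response $\mu^{(j)}$. By the disjoint supports and the Leibniz rule, $\mu_t=\sum_j\chi_j(t)\mu_t^{(j)}$ satisfies Assumption 1.

By Lemma 4, its error with knots $\Delta_{K_j}$ is at least $c\epsilon_jh_j^{\gamma_0}$. Choose the $K_j$ increasing and so large that $K_j^\gamma\epsilon_jh_j^{\gamma_0}\ge j$. ∎
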